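# AVERAGE OPTIMALITY IN SCALE-INVARIANT SEMI-MARKOV CONTROL MODELS: GEOMETRICALLY GROWING HOLDING TIMES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns semi-Markov control models (SMCMs) on Borel spaces under the ratio average cost criterion $\limsup_n EZ_n/ET_n$, where $Z_n$ and $T_n$ are the cost and the duration of the first $n$ sojourns. Vega-Amaya [17] studies this criterion by letting a discount vanish. His Tauberian lemma requires $ET_n$ to grow polynomially [17, (3.8)], although the criterion itself needs no such restriction. We ask what the optimal policies look like when *the controller can make $ET_n$ grow geometrically, and can influence the rate*. The usual theory, e.g. [9,12,18,19], works with invariant probability measures or with undiscounted optimality equations and inequalities. In the present regime these can give the wrong value (Example (5.6)).

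We answer the question for scale-invariant models. A state consists of a *type* and a *scale*. Costs and holding times are proportional to the scale, and each transition multiplies the scale by a controlled random factor $\xi\ge1$. Ordinary SMCMs are the case $\xi\equiv1$. We assume an inf-compact cost, weak continuity, and bounds on the mean holding time and mean factor at scale one (Assumption (4.1)). We also assume that the least average cost is finite. The results are as follows.

a. Every pair of policy and initial distribution with finite cost is matched or improved by a randomized stationary pair with the same growth rate. The least average cost is a minimum over *eigenmeasures*. It is characterized by discounted optimality inequalities in which all discount factors $\beta\in(0,1]$ take part (Theorems (4.4) and (5.4)).

b. Under a further primitivity condition, one stationary policy is optimal for all initial states. It randomizes at no more than one type, between two actions. This randomization can lower the cost by an arbitrarily large factor compared with every deterministic policy, even a history-dependent one (Theorem (5.4) and Example (5.6)).

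c. With finitely many types and actions, deciding whether the least average cost is at most a given number is NP-complete. This is so even if $\xi=1$ at all types but one (Theorem (6.1)). When $\xi\equiv1$ the problem is a linear program.

For $\xi\equiv1$, the existence statement in (a) is the known minimum pair theorem for strictly unbounded costs; see [7,11,18]. Its other ancestor is the theorem of Gal and Chazan [6] that geometric sequences solve certain deterministic minimax ratio problems. Rothblum and Whittle [15] and Mannor and Xu [13] control multiplicative systems, but they optimize the growth rate itself. Achdou, Laurière and Lions [1] optimize over principal eigenfunctions as the conjectured long-time limit of a problem with a different criterion. Fercoq [5] proves that Perron vector optimization is NP-hard over polyhedra that couple the rows of a matrix. In a control model the rows are chosen independently, so (c) needs another argument.

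Sections 2 and 3 describe the model and the criterion. Section 4 treats policies with a given growth rate, Section 5 contains the main theorem, and Section 6 deals with finite models. Three technical proofs are collected in the Appendix.

## 2. The scale-invariant control model

We write $\mu(h)$ for $\int h\,d\mu$, and $C_b(S)$ for the bounded continuous functions on a Borel space $S$.

**Definition (2.1).** A scale-invariant SMCM consists of:

a. a Borel space $Y$ of types, the state space being $X:=Y\times[1,\infty)$;

b. a Borel action space $A$ and admissible sets $A(y)$, such that $K:=\{(y,a):a\in A(y)\}$ is Borel and admits a measurable selector;

c. a stochastic kernel $Q$ on $[0,\infty)\times Y\times[1,\infty)$ given $K$;

d. measurable cost functions $D,d:K\to[0,\infty)$.

If action $a$ is taken in state $(y,s)$, a triple $(\delta,y',\xi)$ is drawn from $Q(\cdot|y,a)$. The sojourn lasts $s\delta$ and costs $sD(y,a)+s\delta\,d(y,a)$. The next state is $(y',s\xi)$. With expectations taken under $Q(\cdot|y,a)$, put

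$$\tau(y,a):=E\delta,\qquad C:=D+\tau d,\qquad M(B|y,a):=E[\xi 1_B(y')].\tag{2.1}$$

We take these quantities to be finite. Write $Mv(y,a):=\int v(z)M(dz|y,a)$, so that $M1\ge1$ is the mean factor. For a measure $\mu$ on $K$, let $\hat\mu$ be its marginal on $Y$, and let $\mu M:=\int M(\cdot|y,a)\,d\mu$.

**Definition (2.2).**

a. A policy $\pi$ selects admissible actions, possibly at random, as a measurable function of the whole history, including the scales.

b. $\Phi$ is the set of stochastic kernels $f$ on $A$ given $Y$ such that, for every $y$, $f(A(y)|y)=1$ and $C_f(y):=\int C(y,a)f(da|y)<\infty$.

Each $f\in\Phi$ is regarded as a randomized stationary policy that ignores the scale. We put $M_f(\cdot|y):=\int M(\cdot|y,a)f(da|y)$. Every probability measure $\mu$ on $K$ with $\mu(C)<\infty$ can be written as $\hat\mu\otimes f$ with $f\in\Phi$: disintegrate $\mu$, and use a selector on the exceptional null set.

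**Remark (2.3).** This is an SMCM in the sense of [17]. Since $s\ge1$, the regularity condition [17, Assumption (2.3)] holds on $X$ as soon as it holds at scale one. Every finite kernel $M$ with $M1\ge1$ occurs: take $\xi=M1(y,a)$ and draw $y'$ from $M/M1$.

## 3. Performance criterion

Let $(y_n,s_n)$ and $a_n$ be the $n$th state and action. Let $T_n$ be the time of the $n$th transition, and $Z_n:=\sum_{k<n}s_kC(y_k,a_k)$. For a policy $\pi$ and an initial distribution $\nu$ on $X$, the **average cost** and the **growth rate** are

$$\phi(\pi,\nu):=\limsup_n\frac{E_\nu^\pi Z_n}{E_\nu^\pi T_n},\qquad r(\pi,\nu):=\limsup_n\,(E_\nu^\pi T_n)^{1/n}.\tag{3.1}$$

The quotient is taken to be $+\infty$ if either expectation is infinite. We write $x$ for the point mass at $x\in X$, and put

$$\phi(x):=\inf_\pi\phi(\pi,x),\qquad j^*:=\inf_{\pi,\nu}\phi(\pi,\nu).\tag{3.2}$$

A policy $\pi$ is **average cost optimal** if $\phi(\pi,x)=\phi(x)$ for all $x$. Only this ratio criterion is considered here.

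Given $(\pi,\nu)$, define measures on $K$ by

$$\mu_n(\Gamma):=E_\nu^\pi[s_n1_\Gamma(y_n,a_n)],\qquad \sigma_n:=\mu_0+\dots+\mu_{n-1}.$$

Conditioning on the history up to $a_n$ gives $\hat\mu_{n+1}=\mu_nM$. In the same way,

$$E_\nu^\pi Z_n=\sigma_n(C),\qquad E_\nu^\pi T_n=\sigma_n(\tau),\qquad \hat\sigma_{n+1}=\hat\mu_0+\sigma_nM.\tag{3.3}$$

The next lemma takes the place of a Tauberian theorem. It is proved in the Appendix. Averaging at the radius of convergence is a classical way to construct eigenmeasures; compare Patterson [14].

**LEMMA (3.1).** *Let $b_n>0$ and $r:=\limsup_n b_n^{1/n}\in[1,\infty)$. There are integers $N_j\to\infty$ and positive numbers $\beta_j\to1/r$ such that*

$$S_j:=\sum_{n\ge N_j}\beta_j^nb_n<\infty\qquad\text{and}\qquad \beta_j^{N_j}b_{N_j}/S_j\to0.$$

## 4. The case of a given growth rate

The following hypotheses allow unbounded costs and noncompact spaces of types and actions. They hold in every finite model with $\tau>0$.

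**Assumption (4.1).**

a. $\tau$ is continuous on $K$, and $\inf_K\tau>0$;

b. $\{(y,a)\in K:C(y,a)\le t\}$ is compact for every real $t$;

c. $Mv$ is continuous on $K$ for every $v\in C_b(Y)$;

d. for every $\varepsilon>0$ there is a constant $B_\varepsilon$ with $\tau+M1\le\varepsilon C+B_\varepsilon$ on $K$.

Part (d) is automatic when $\tau$ and $M1$ are bounded on $K$. The mean holding time on $X$, which is $s\tau(y,a)$, is always unbounded.

Let $\mathcal P_t$ be the set of probability measures $\mu$ on $K$ with $\mu(C)\le t$, endowed with the weak topology. The proof of the next result is in the Appendix.

**PROPOSITION (4.2).** *Under Assumption (4.1):*

a. *$\mathcal P_t$ is compact and metrizable, and $\mu(C)$ is lower semicontinuous on it;*

b. *$\mu(\tau)$ and $\mu(Mv)$, for $v\in C_b(Y)$, are continuous on $\mathcal P_t$;*

c. *for each $\lambda\ge0$ there is $t$ such that $\mathcal P_t$ contains every probability measure $\mu$ with $\mu(C)<\infty$ and $\mu(C)\le\lambda\mu(\tau)$.*

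**Definition (4.3).** An **eigenmeasure** with rate $r$ is a probability measure $\mu$ on $K$ such that $\mu(C)<\infty$ and

$$\mu M=r\hat\mu.\tag{4.1}$$

Necessarily $r=\mu(M1)\ge1$. We denote the set of these measures by $\mathcal E(r)$, and put $\rho(\mu):=\mu(C)/\mu(\tau)$.

**THEOREM (4.4).** *Suppose that Assumption (4.1) holds.*

a. *Let $\mu=\hat\mu\otimes f\in\mathcal E(r)$ with $f\in\Phi$. Let $\nu$ be the law under which $y_0\sim\hat\mu$ and $s_0=1$. Then $\phi(f,\nu)=\rho(\mu)$ and $r(f,\nu)=r$.*

b. *If $\phi(\pi,\nu)<\infty$, then $r:=r(\pi,\nu)\in[1,\infty)$, and there is $\mu\in\mathcal E(r)$ with $\rho(\mu)\le\phi(\pi,\nu)$.*

*Proof.* a. Under $f$ we have $\mu_n=\hat\mu_n\otimes f$. Hence $\mu_n=r^n\mu$ by induction, and (3.3) gives both statements.

b. The quantities $\sigma_n(C)$ and $\sigma_n(\tau)$ are finite. By Assumption (4.1)(a), so is $b_n:=\sigma_n(K)$. Also $b_n\ge n$, because $s_k\ge1$.

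By Proposition (4.2)(c), there is $t$ such that $\sigma_n/b_n\in\mathcal P_t$ for all large $n$. For those $n$, Assumption (4.1)(d) gives

$$\sigma_n(\tau)+\sigma_n(M1)\le(t+B_1)b_n.$$

Thus $\sigma_n(\tau)/b_n$ is bounded away from $0$ and $\infty$. Moreover, (3.3) yields $b_{n+1}\le b_1+(t+B_1)b_n$. It follows that $r=\limsup_n b_n^{1/n}\in[1,\infty)$.

Take $N_j,\beta_j,S_j$ from Lemma (3.1), and set

$$\eta_j:=S_j^{-1}\sum_{n\ge N_j}\beta_j^n\sigma_n.$$

For large $j$ we have $\eta_j\in\mathcal P_t$ and

$$\eta_j(C)\le\lambda_j\eta_j(\tau),\qquad\text{where }\lambda_j:=\sup_{n\ge N_j}\frac{\sigma_n(C)}{\sigma_n(\tau)}\longrightarrow\phi(\pi,\nu).\tag{4.2}$$

The last identity in (3.3) gives

$$\hat\eta_j-\beta_j\,\eta_jM=S_j^{-1}\Big[\beta_j^{N_j}\hat\sigma_{N_j}+\hat\mu_0\sum_{n>N_j}\beta_j^n\Big].\tag{4.3}$$

Since $b_n\ge n$, the right side has mass at most $\beta_j^{N_j}b_{N_j}/S_j+b_1/N_j$, which tends to zero.

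Let $\mu\in\mathcal P_t$ be a subsequential limit of $\eta_j$. Apply (4.3) to $v\in C_b(Y)$ and use Proposition (4.2)(b). This gives $\hat\mu(v)=r^{-1}\mu(Mv)$, so $\mu\in\mathcal E(r)$. Finally, (4.2) and Proposition (4.2) give $\mu(C)\le\phi(\pi,\nu)\mu(\tau)$. ∎

## 5. The average case

Call an eigenmeasure **optimal** if $\rho(\mu)=j^*$. To pass from one initial distribution to all initial states we use a uniform primitivity condition, which goes back to Birkhoff [3].

**Definition (5.1).** A policy $f\in\Phi$ is **primitive** if there are an integer $k\ge1$, a constant $L\ge1$, a probability measure $m$ on $Y$ and a measurable $u:Y\to(0,\infty)$ such that, for all $y$,

$$u(y)\,m\le M_f^k(\cdot|y)\le L\,u(y)\,m,\tag{5.1}$$

and $M_f^iC_f(y)<\infty$ for $0\le i<k$.

**Assumption (5.2).** If $\hat\mu\otimes f$ is an optimal eigenmeasure and $f\in\Phi$, then $f$ is primitive.

**Remark (5.3).** Under Assumption (4.1), either of the following conditions makes every $f\in\Phi$ primitive:

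a. $c^{-1}m\le M(\cdot|y,a)/M1(y,a)\le c\,m$ on $K$, for some probability measure $m$ and constant $c$;

b. $K$ is finite, and $M_f$ is irreducible and aperiodic for every deterministic $f\in\Phi$.

Our main result is the following.

**THEOREM (5.4).** *Suppose that Assumption (4.1) holds and $j^*<\infty$. Then:*

a. *an optimal eigenmeasure exists, and*

$$j^*=\min\{\rho(\mu):\ \mu\in\mathcal E(r),\ r\ge1\};\tag{5.2}$$

*hence $j^*=\phi(f,\nu)$ for some $f\in\Phi$ and some $\nu$;*

b. *$j^*$ is the supremum of the numbers $\lambda$ with the following property: for every $\beta\in(0,1]$ there is $h_\beta\in C_b(Y)$ such that*

$$h_\beta(y)\le\inf_{a\in A(y)}\big\{C(y,a)-\lambda\tau(y,a)+\beta Mh_\beta(y,a)\big\}\qquad\forall y\in Y.\tag{5.3}$$

*If Assumption (5.2) also holds, then:*

c. *there is $f^*\in\Phi$ with $\phi(f^*,x)=\phi(x)=j^*$ for all $x\in X$, which is deterministic except possibly at one type, where it uses two actions;*

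d. *if all the measures $M(\cdot|y,a)$ are nonatomic, $f^*$ can be taken deterministic.*

The proof uses a time reversal. Given $\mu\in\mathcal E(r)$, define $R:L^\infty(\mu)\to L^\infty(\hat\mu)$ by

$$(g\mu)M=r\,(Rg)\,\hat\mu.\tag{5.4}$$

By (4.1), the operator $R$ is well defined and positive, and $R1=1$. We regard functions on $Y$ as functions on $K$, so that $R$ can be iterated.

**LEMMA (5.5).** *Let Assumption (4.1) hold, and let $\mu=\hat\mu\otimes f\in\mathcal E(r)$ with $f$ primitive. Then:*

a. *for every $g\in L^\infty(\mu)$, the functions $R^ng$ converge geometrically in $L^\infty(\hat\mu)$ to a constant $\ell(g)$, which is linear in $g$;*

b. *$\phi(f,x)=\rho(\mu)$ for all $x\in X$.*

*Proof.* a. For $v\in L^\infty(\hat\mu)$, iteration of (5.4) gives

$$(v\hat\mu)M_f^n=r^n(R^nv)\hat\mu.\tag{5.5}$$

Integrating (5.1) with respect to $\hat\mu$, we get

$$\hat\mu(u)\,m\le r^k\hat\mu\le L\hat\mu(u)\,m.\tag{5.6}$$

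In particular $0<\hat\mu(u)<\infty$. Put $\omega(v):=\hat\mu(uv)/\hat\mu(u)$. If $v\ge0$, then $(v\hat\mu)M_f^k\ge\hat\mu(uv)\,m$. So (5.5) and (5.6) imply

$$R^kv\ge\omega(v)/L.\tag{5.7}$$

For general $v$, apply (5.7) to $v-\operatorname{ess\,inf}v$ and to $\operatorname{ess\,sup}v-v$. This shows that $R^k$ multiplies the essential oscillation by at most $1-1/L$. Moreover, $R$ neither raises the essential supremum nor lowers the essential infimum. Taking $v=Rg$ proves (a).

b. Start from $x=(y,s)$. By (5.1) and (5.6), $\hat\mu_k=sM_f^k(\cdot|y)=v\hat\mu$ for a bounded, nonnegative, nonzero $v$. By (5.7), $\ell(v)\ge\omega(v)/L>0$. By (5.5), $\mu_{k+n}=r^n(R^nv)\mu$. Therefore

$$\mu_{k+n}(C)=r^n(\ell(v)+o(1))\,\mu(C),\qquad \mu_{k+n}(\tau)=r^n(\ell(v)+o(1))\,\mu(\tau).$$

For $i<k$, the terms $\mu_i(C)$ and $\mu_i(\tau)$ are finite, by Definition (5.1) and Assumption (4.1)(d). Since $\sum_n r^n=\infty$, the quotient $\sigma_n(C)/\sigma_n(\tau)$ tends to $\rho(\mu)$. ∎

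*Proof of Theorem (5.4).* a. By Theorem (4.4), $j^*$ is the infimum of $\rho$ over all eigenmeasures. By Proposition (4.2), a minimizing sequence lies in some $\mathcal P_t$ and has a limit point $\mu$ with $\rho(\mu)\le j^*$. The equations

$$\mu(Mv)=\mu(M1)\,\hat\mu(v),\qquad v\in C_b(Y),$$

are preserved in the limit. So $\mu$ is an eigenmeasure, and it is optimal. The last assertion follows from Theorem (4.4)(a).

b. Suppose that $\lambda$ has the stated property. Take an optimal $\mu\in\mathcal E(r)$ and let $\beta=1/r$. Integrating $h_\beta\le C-\lambda\tau+\beta Mh_\beta$ with respect to $\mu$ gives $\lambda\le j^*$.

Conversely, fix $\lambda<j^*$ and $\beta\in(0,1]$. For $h\in C_b(Y)$, put

$$\Lambda_h:=C-\lambda\tau+\beta Mh-h.$$

By Assumption (4.1)(d), $\Lambda_h-C/2$ is bounded below. Hence, by Proposition (4.2), the set $\mathcal Q_h$ of probability measures $\mu$ with $\mu(\Lambda_h)\le0$ is compact.

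Suppose that $\mu$ belonged to every $\mathcal Q_h$. Replacing $h$ by its real multiples would give $\mu(\beta Mh-h)=0$ for all $h$. Then $\mu\in\mathcal E(1/\beta)$ and $\rho(\mu)\le\lambda$, contrary to (5.2). So some finite intersection $\mathcal Q_{h_1}\cap\dots\cap\mathcal Q_{h_n}$ is empty.

Consider the vectors $(\mu(\Lambda_{h_i}))_{i\le n}$, where $\mu$ ranges over probability measures with $\mu(C)<\infty$. They form a convex set disjoint from $(-\infty,0]^n$. Separation gives weights $w_i\ge0$ with sum one such that $\sum_i w_i\mu(\Lambda_{h_i})\ge0$ for all these $\mu$. Taking point masses shows that $h_\beta:=\sum_i w_ih_i$ satisfies (5.3).

c. We use an extreme point argument of the kind familiar from constrained dynamic programming [4]. Here the constraint is the growth rate.

Let $r$ be the rate of an optimal eigenmeasure. The set

$$\mathcal O:=\{\mu\in\mathcal E(r):\mu(C)\le j^*\mu(\tau)\}$$

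is nonempty and convex, and it is compact by Proposition (4.2). By the Krein–Milman theorem it has an extreme point $\mu=\hat\mu\otimes f$, with $f\in\Phi$. By (5.2), $\mu$ is optimal, so $f$ is primitive. Put

$$G:=\Big\{g\in L^\infty(\mu):\int g(y,a)f(da|y)=0\ \text{ for }\hat\mu\text{-a.e. }y\Big\}.$$

We claim that $\dim G\le1$. Otherwise there is a nonzero $g\in G$ with $\ell(g)=0$. By Lemma (5.5)(a), we can define

$$v:=c+\sum_{n\ge1}R^ng\in L^\infty(\hat\mu),$$

where the constant $c$ is chosen so that $\hat\mu(v)=0$. Then $R(g+v)=v$.

The signed measure $\gamma:=(g+v)\mu$ has marginal $v\hat\mu$ and total mass zero. By (5.4), $\gamma M=r\hat\gamma$. Also $\gamma\ne0$, since $\gamma=0$ would force first $v=0$ and then $g=0$.

Because $g+v$ is bounded, both measures $\mu\pm\varepsilon\gamma$ belong to $\mathcal E(r)$ for small $\varepsilon>0$. By (5.2), both give $C-j^*\tau$ a nonnegative integral. The mean of these two integrals is zero, so both measures lie in $\mathcal O$. This contradicts extremality and proves the claim.

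Now take a Borel injection $\iota:A\to[0,1]$, and put

$$g_0(y,a):=\iota(a)-\int\iota(a')f(da'|y).$$

The Borel set $E:=\{y:\int g_0(y,a)^2f(da|y)>0\}$ consists exactly of the types at which $f$ is not a point mass. For each Borel $B\subset E$ with $\hat\mu(B)>0$, the function $1_Bg_0$ is a nonzero element of $G$. Hence $E$ has no two disjoint subsets of positive measure. As $Y$ is a Borel space, the restriction of $\hat\mu$ to $E$ is either zero or concentrated at one point $y^*$.

In the second case, $G$ contains a copy of the mean-zero subspace of $L^\infty(f(\cdot|y^*))$. That subspace therefore has dimension at most one, and $f(\cdot|y^*)$ is carried by two actions.

On the remaining null part of $E$, replace $f$ by a measurable selector. The resulting $f^*\in\Phi$ still satisfies $\mu=\hat\mu\otimes f^*$, so it is primitive. Lemma (5.5)(b) gives

$$\phi(f^*,x)=j^*\le\phi(x)\le\phi(f^*,x)\qquad\forall x\in X.$$

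d. In this case $\hat\mu=r^{-1}\mu M$ is nonatomic, so $\hat\mu(E)=0$. ∎

The randomization in part (c) cannot be avoided.

**Example (5.6).** Let $Y=\{0,1\}$, $\delta\equiv1$ and $N\ge3$. All transitions are deterministic, as follows.

| type | action | $C$ | next type | $\xi$ |
|---|---|---|---|---|
| 0 | (only one) | $0$ | 1 | $1$ |
| 1 | stay | $1/5$ | 1 | $1$ |
| 1 | expand | $1$ | 0 | $N^2$ |

*Every deterministic policy has $\phi(\pi,x)\ge1/5$ for all $x$.* Indeed, its trajectory is nonrandom. If it expands finitely often, the ratio tends to $1/5$. Otherwise, consider a transition epoch just after an expansion. Pair each earlier visit to type 0 with the next expansion. These two sojourns have the same scale $s$, so together they last $2s$ and cost $s$. All other sojourns cost at least $1/5$ per unit time. The ratio at that epoch is thus at least $1/5$.

Every eigenmeasure has $\hat\mu(1)>0$. Let $t:=\hat\mu(0)/\hat\mu(1)$, and let $p$ be the probability of expanding. Equation (4.1) reads $rt=N^2p$ and $r=t+1-p$. Hence

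$$p=\frac{t(1+t)}{N^2+t},\qquad \rho=\frac1{5(1+t)}+\frac{4t}{5(N^2+t)},\qquad 0\le t\le N.$$

The derivative of $\rho$ has the sign of $(2N-1)t-N(N-2)$. So the optimal eigenmeasure is unique, with

$$p=\frac{N-2}{4N-2},\qquad r=\frac N2,\qquad j^*=\frac{4N-5}{5(N^2-1)}.$$

For this $p$ the matrix $M_f^2$ is positive, so Assumption (5.2) holds. Thus $\phi(x)=j^*$ for all $x$, and $j^*\to0$ as $N\to\infty$.

The only eigenmeasure of rate one corresponds to staying forever, and has $\rho=1/5$. By the proof of Theorem (5.4)(b), the undiscounted inequality ((5.3) with $\beta=1$) is solvable for every $\lambda<1/5$. The discount factor that determines $j^*$ is $\beta=2/N$.

**Remark (5.7).** Assumption (5.2) cannot be dropped from Theorem (5.4)(c). Let two types alternate without control, with $\delta\equiv1$, $\xi\equiv2$ and costs $0$ and $1$. Then $j^*=1/2$, whereas $\phi(x)=2/3$ for all $x$.

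## 6. The finite case

Let $K$ be finite, and let $C\ge0$, $\tau>0$ and $M$ be rational, with $M1\ge1$. For fixed rational $r$, minimizing $\rho$ over $\mathcal E(r)$ is a linear program after the normalization $\mu(\tau)=1$. If $M1$ is constant, only one rate occurs, and $j^*$ can be computed in polynomial time. The situation changes when the rate is controlled.

**THEOREM (6.1).** *Deciding whether $j^*\le\lambda$, for a finite rational model and a rational $\lambda$, is NP-complete. The problem remains NP-hard for models with all of the following properties: $\tau\equiv1$; each type has at most two actions; $\xi=1$ at all types but one; and every $f\in\Phi$ is primitive, so that $\phi(\cdot)\equiv j^*$.*

By a *network of depth $n$* we mean a finite Markov control model whose nodes are arranged in levels $n,n-1,\dots,0$. Level $n$ is a single root $e$, and level $0$ is a single terminal node $o$. Each node $z\ne o$ has a rational cost $q(z)$, of either sign, and at most two actions. Each action leads to the next lower level with rational probabilities $p(\cdot|z,a)$. The $\beta$-discounted value is given by $W_\beta(o)=0$ and

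$$W_\beta(z)=q(z)+\beta\min_a\sum_{z'}p(z'|z,a)W_\beta(z').$$

The following lemma is proved in the Appendix.

**LEMMA (6.2).** *From a Boolean formula in 3-conjunctive normal form one can construct, in polynomial time, a network such that:*

a. *if the formula is unsatisfiable, then $W_\beta(e)>0$ for all $\beta\in(0,1]$;*

b. *if it is satisfiable, then $W_\beta(e)=0$ for some $\beta\in[1/4,1/2]$.*

*Proof of Theorem (6.1).* We first prove membership in NP. By (5.2), $j^*\le\lambda$ if and only if, for some real $r$, the system

$$\mu M=r\hat\mu,\qquad \mu(K)=1,\qquad \mu(C-\lambda\tau)+w=0,\qquad \mu\ge0,\ w\ge0\tag{6.1}$$

is feasible. In that case it has a basic feasible solution. As a certificate, take the row and column indices of a nonsingular square submatrix that determines this solution.

By Cramer's rule, the solution is a vector of quotients of polynomials in $r$. These polynomials have polynomial degree and can be computed in polynomial time. Nonsingularity and the conditions (6.1) thus become polynomially many sign conditions on polynomials in one variable. Whether some real $r$ satisfies such conditions is decidable in polynomial time [2, Chapter 10].

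For hardness, take the network of Lemma (6.2), of depth $n$, and use its nodes as types. Put

$$q(o):=0,\qquad \lambda:=\max|q|,\qquad C:=\lambda+q,\qquad \tau:=1.$$

At $z\ne o$, let $M(\cdot|z,a):=p(\cdot|z,a)$ and $\xi=1$. At $o$, allow two actions $a\in\{1,4\}$, with

$$M(o|o,a):=a,\qquad M(e|o,a):=1.$$

Fix $f\in\Phi$. Every path meets $o$ within $n$ steps, and $o$ has a loop. Every type reachable from $o$ is reachable within $n$ steps. Hence all rows of $M_f^{2n}$ have the same support, and $f$ is primitive.

Let $\bar a\in[1,4]$ be the mean of the action chosen by $f$ at $o$. Let $z_0=e,z_1,\dots,z_n=o$ be the random path through the network under $f$. Put $\beta=1/r$, and solve (4.1) level by level for $\mu=\hat\mu\otimes f$. We find that (4.1) is equivalent to $\hat\mu(o)>0$ together with

$$\hat\mu(z)=\hat\mu(o)\sum_{i=0}^{n-1}\beta^{i+1}P^f(z_i=z)\quad(z\ne o),\qquad \bar a\beta+\beta^{n+1}=1.\tag{6.2}$$

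Consequently

$$\mu(C-\lambda\tau)=\hat\mu(o)\,\beta\,E^f\sum_{i=0}^{n-1}\beta^iq(z_i)\ \ge\ \hat\mu(o)\,\beta\,W_\beta(e),\tag{6.3}$$

with equality when $f$ is $\beta$-optimal in the network.

If the formula is unsatisfiable, (6.3) shows that every eigenmeasure has $\rho(\mu)>\lambda$. The minimum in (5.2) is attained, so $j^*>\lambda$.

If it is satisfiable, take $\beta$ from Lemma (6.2)(b). Then $\bar a:=(1-\beta^{n+1})/\beta$ lies in $[1,4]$. Choose $f$ to have this mean action at $o$ and to be $\beta$-optimal elsewhere. Then (6.2) defines an eigenmeasure with $\rho(\mu)=\lambda$, so $j^*\le\lambda$. Since 3-satisfiability is NP-complete, the proof is finished. ∎

**Remark (6.3).**

a. In the reduction, each $M_f$ has a unique nonnegative left eigenvector of mass one. So it is NP-hard to minimize a linear function of this Perron vector when the rows range independently over line segments, even if all rows but one are stochastic. The hardness proof in [5] uses constraints that couple the rows.

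b. Lemma (6.2) is a hardness result for Markov control models with a single parameter, the discount factor. For comparison, Junges et al. [10] show that reachability problems with a fixed number of parameters belong to NP.

## Appendix

*Proof of Lemma (3.1).* Suppose first that $\sum_n r^{-n}b_n=\infty$. Take $N_j=j$. The sum $\sum_{n\ge j}\beta^nb_n$ is finite for $\beta<1/r$ and tends to infinity as $\beta\uparrow1/r$. So we can choose $\beta_j<1/r$, within $1/j$ of $1/r$, for which the required quotient is below $1/j$.

Suppose now that the series converges. Take $\beta_j=1/r$ and put $t_N:=\sum_{n\ge N}r^{-n}b_n$. It suffices to show that $\liminf_N(t_N-t_{N+1})/t_N=0$. If this failed, then $t_{N+1}\le(1-\varepsilon)t_N$ for some $\varepsilon\in(0,1)$ and all large $N$. Since $b_N\le r^Nt_N$, this would give $\limsup_N b_N^{1/N}\le(1-\varepsilon)r$, a contradiction. ∎

*Proof of Proposition (4.2).* a. By Assumption (4.1)(b), $C$ is lower semicontinuous. Hence so is $\mu(C)$, and $\mathcal P_t$ is closed. The bound $\mu(C>c)\le t/c$ shows that $\mathcal P_t$ is tight. Prohorov's theorem gives compactness. The weak topology is metrizable because $K$ is separable and metrizable.

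b. Let $h$ be $\tau$ or $Mv$. It is continuous, and for each $\varepsilon>0$ there is $B>0$ with $|h|\le\varepsilon C+B$. Truncating $h$ at $\pm B$ changes $\mu(h)$ by at most $\varepsilon t$ on $\mathcal P_t$. So $\mu(h)$ is a uniform limit of continuous functions of $\mu$.

c. Choose $\varepsilon>0$ with $\lambda\varepsilon\le1/2$. Then $\mu(C)\le\mu(C)/2+\lambda B_\varepsilon$, and $t=2\lambda B_\varepsilon$ will do. ∎

*Proof of Lemma (6.2).* We encode truth assignments by residues modulo primes, following Stockmeyer and Meyer [16]. The halving recursion below is related to Yarotsky's approximation of the square function [20] and to the monotone circuit constructions of Hrubeš and Yehudayoff [8].

By a *circuit* we mean an acyclic computation whose inputs are rational polynomials in $\beta$ of degree at most two. Each gate returns the minimum or the arithmetic mean of two earlier values.

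*Step 1: distances to arithmetic progressions.* Let the formula have $l$ variables. Let $p_1,\dots,p_l$ be the first $l$ primes, let $P$ be their product, and put $\theta:=4P\beta\in(0,4P]$.

Fix $p=p_i$ and $b\in\{0,1\}$. Put $c:=b-p<0$, let $J$ be the least integer with $c+2^Jp\ge4P$, and let $h_k:=2^{J-k}p$. Define

$$U_0:=(\theta-c)^2,\qquad V_0:=(c+h_0-\theta)^2,$$

$$U_{k+1}:=\frac{\min(U_k,V_k)+0}{2},\qquad V_{k+1}:=\frac12\Big(\frac{U_k+V_k}{2}-2^{-k}\frac{h_k^2}{4}\Big).$$

Each step uses four gates and two constant inputs. We claim that

$$U_k=2^{-k}\operatorname{dist}(\theta,\,c+2h_k\mathbb Z)^2,\qquad V_k=2^{-k}\operatorname{dist}(\theta,\,c+h_k+2h_k\mathbb Z)^2.\tag{A.1}$$

This holds for $k=0$ because $c\le\theta\le c+h_0$. For the induction step, the two distances in (A.1) are $t$ and $h_k-t$ for some $t\in[0,h_k]$. Their minimum is the distance to $c+h_k\mathbb Z$. Also,

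$$\frac{t^2+(h_k-t)^2}{2}-\frac{h_k^2}{4}=\Big(t-\frac{h_k}2\Big)^2=\operatorname{dist}\Big(\theta,\,c+\frac{h_k}2+h_k\mathbb Z\Big)^2.$$

This proves (A.1). In particular, $U_{J+1}$ is a positive multiple of $\operatorname{dist}(\theta,b+p\mathbb Z)^2$.

*Step 2: the formula.* Represent the $i$th variable by the function of Step 1 with $p=p_i$ and $b=1$. Represent its negation by the function with $p=p_i$ and $b=0$. Represent a clause by the minimum over its literals. Combine the clauses by repeated means, and call the result $\Psi(\beta)$.

Then $\Psi\ge0$, and $\Psi(\beta)=0$ exactly when every clause contains a literal whose function vanishes. The functions of a variable and of its negation never vanish together. So a zero of $\Psi$ in $(0,1]$ yields a satisfying assignment.

Conversely, take a satisfying assignment. The Chinese remainder theorem gives an integer $\theta\in[P,2P]$ whose residue modulo $p_i$ is the truth value of the $i$th variable. Then $\Psi$ vanishes at $\beta=\theta/(4P)\in[1/4,1/2]$.

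Since $J=O(\log P)$, and $\log P$ is polynomially bounded in $l$, the circuit and its coefficients have polynomial size.

*Step 3: the network.* Discard gates and inputs that do not feed the output. Insert copying gates (the mean of a value with itself) so that inputs have height zero and every gate of height $i$ reads only values of height $i-1$. The size remains polynomial.

Replace each input $q_0+q_1\beta+q_2\beta^2$ by a chain of three nodes with successive costs $q_0,q_1,q_2$, leading to $o$. Replace each minimum gate by a node of cost zero whose two actions lead to its two arguments. Replace each mean gate by a node of cost zero that moves to each argument with probability $1/2$.

By induction, the node of a gate of height $i$ has discounted value $\beta^i$ times the function computed by that gate. Take the output gate as the root $e$. Then $W_\beta(e)$ equals $\Psi(\beta)$ times a power of $\beta$, and both assertions follow from Step 2. ∎
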